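# A-SHED: An accelerated Newton-type algorithm for federated learning with optimal Hessian eigenvector sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), agents can convey curvature cheaply by sending a few eigenvectors of their local Hessians per round. The SHED algorithm does so and converges super-linearly, but its guarantee is asymptotic and requires the complete Hessians to reach the server again and again. We present A-SHED, which uses messages of the same size and has a global, non-asymptotic guarantee. When the Hessian eigenvalues decay polynomially, the guarantee does not depend on the dimension. For regularized generalized linear models with bounded features, the error is $\exp(-\Omega(t\log t))$ after an explicit transient, and this phase needs only $O(\log t)$ Hessian computations. Without regularization, accuracy $\epsilon$ takes $O(\epsilon^{-1/3})$ rounds, against the previous dimension-free bound $\tilde O(\epsilon^{-3/7})$. We prove matching lower bounds for all deterministic protocols that exchange gradients, Hessian-vector products and leading eigenvectors.

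## 1 Introduction

In FL, a set of *agents* trains a common model under the coordination of a *Master*, and the data never leave the agents. A communication round is often far more expensive than local computation. Newton-type methods are attractive because they need few rounds, but a Hessian has $n^2$ entries and a link may carry only a few vectors of $\mathbb R^n$ per round.

Dal Fabbro et al. (2022) addressed this with SHED. Each agent occasionally computes its Hessian, an operation called a *renewal*. It then sends the eigenvalue-eigenvector pairs (EEPs) over the following rounds, largest first. Their main theorem (Section 5 of their paper) proves local linear convergence and bounds the Lyapunov exponent of the error. It also shows that this exponent is zero if renewals occur at bounded intervals and the Master holds exact local Hessians often enough.

That theorem gives no bound on the number of rounds. Its super-linear part also says nothing when the round budget is too small to transmit a Hessian even once. In this work we determine what eigenvector sharing can achieve in that regime.

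### 1.1 Related work

We review the results closest to ours. Bounds in terms of $\epsilon$ refer to convex costs with Lipschitz Hessian.

**First-order methods.** Accelerated gradient descent needs $O(\epsilon^{-1/2})$ rounds (Nesterov, 2018). Mokhtari and Patitucci (2026) estimate curvature from gradients and obtain $O(\min\{\epsilon^{-1/2},n^{1/3}\epsilon^{-1/3}\})$. For strongly convex costs, their super-linear phase begins after at least order $n$ iterations. Y. Liu et al. (2023) extract leading eigenvectors from gradients. When the Hessian has bounded trace, they obtain the optimal exponent $1/3$ for quadratics, but $\tilde O(\epsilon^{-3/7})$ for general costs.

**Second-order methods.** With exact Hessians the optimal order is $\epsilon^{-2/7}$ (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Carmon et al., 2022). A Hessian error $\delta$ adds $(\delta/\epsilon)^{1/2}$ (Chen et al., 2026). Reusing a Hessian goes back to Shamanskii (1967) and was analyzed globally by Doikov et al. (2023). With one exact Hessian every $m$ iterations, Zhang et al. (2026) prove that $\tilde\Theta(m+m^{1/7}\epsilon^{-2/7})$ iterations are necessary and sufficient. In FL, $m$ is of order $n$. Doikov et al. (2024) precondition gradient steps with leading eigenvectors.

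Among federated methods, FedNL (Safaryan et al., 2022) and C2EDEN (C. Liu et al., 2023) have local super-linear rates that depend on $n$. Q-SHED (Dal Fabbro et al., 2023) quantizes the shared eigenvectors.

### 1.2 Contribution

Suppose that the cost is $\mu$-strongly convex with $L$-Lipschitz Hessian, and that the initial gap is at most $\mu R^2$. Suppose also that agents send $d$ EEPs per round, and that the $j$-th local eigenvalue exceeds the smallest by at most $\tau j^{-p}$. Define

$$a=\frac{\tau}{\mu d^p},\qquad b=\frac{LR}{\mu},\qquad E(t)=t\log\big(1+\sqrt{t^p/a}\big),$$

$$\Phi(a,b)=a^{\frac1{p+2}}+(ab^{2p})^{\frac1{7p+2}}+b^{\frac27}. \tag{1}$$

We prove the following.

1. From any starting point, A-SHED divides the gap bound by four in $O(1+\Phi(a,b))$ rounds (Theorem 9). For $p\le1$, the better of A-SHED and accelerated gradient descent is optimal up to a constant, jointly in $\tau,\mu,L,R$ and $d$ (Theorem 11).
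2. After an explicit transient, $t$ more rounds reduce the gap by a factor $e^{-cE(t)}$, using $O(\log t)$ renewals (Theorem 9). This super-linear rate is dimension-free and optimal up to the constant $c$ (Theorem 2).
3. Without strong convexity, the exponent of $1/\epsilon$ is $\max\{\frac1{p+2},\frac{2p+1}{7p+2}\}$ (Corollary 10). For every $p>0$, this is below the exponent $\frac{2p+7}{7p+14}$ of Y. Liu et al. (2023).

For Hessians of bounded trace ($p=1$) and messages of size $O(n)$, the comparison is as follows.

| Method | Rounds |
|---|---|
| Nesterov (2018) | $O(\epsilon^{-1/2})$ |
| Mokhtari and Patitucci (2026) | $O(\min\{\epsilon^{-1/2},n^{1/3}\epsilon^{-1/3}\})$ |
| Zhang et al. (2026) | $\tilde O(n+n^{1/7}\epsilon^{-2/7})$ |
| Y. Liu et al. (2023) | $\tilde O(\epsilon^{-3/7})$ |
| **A-SHED** | $O(\epsilon^{-1/3})$ |
| **Lower bound, large $n$** | $\Omega(\epsilon^{-1/3})$ |

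We build on two main ideas from earlier work. One is the control of curvature by a weighted sum of costs along a ray (Zhang et al., 2026). The other is Monteiro–Svaiter acceleration with a movement bound and damped momentum (Carmon et al., 2020, 2022). The main new steps are a certificate that makes truncated Hessians sufficient for acceleration with no logarithmic loss (Lemmas 6 and 7), and a hard instance whose Hessian has small trace everywhere (Theorem 11).

### 1.3 Organization of the paper

Section 2 states the problem and Section 3 treats least squares. Section 4 develops the tools for varying Hessians, which Section 5 assembles into the main theorem. Section 6 gives the matching lower bound. The longer proofs are in Appendix A.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^TPx$. Eigenvalues are in decreasing order. The constants $c,C$ and those hidden in $O(\cdot)$ depend at most on $p$.

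## 2 Problem formulation

The $M$ agents minimize $f=\frac1M\sum_{i=1}^M f^{(i)}$ over $\mathbb R^n$. We write $H=\nabla^2f$, $\theta^*$ for the minimizer and $f^*=f(\theta^*)$. The *gap* at $\theta$ is $f(\theta)-f^*$. The eigenvalues of $\nabla^2f^{(i)}(\theta)$ are $\lambda_j^{(i)}(\theta)$. Agent $i$ can send $d_i\ge1$ EEPs per round.

**Assumption 1.** Each $f^{(i)}$ is twice continuously differentiable with bounded Hessian. The cost $f$ is $\mu$-strongly convex, and $H$ is $L$-Lipschitz with $L>0$.

This follows from the standing assumption of Dal Fabbro et al. (2022). It requires no similarity between the agents' data. The dimension-free results need one more condition.

**Assumption 2.** We have $d_i=d$ for all $i$, and there are $\tau,p>0$ such that $\lambda_j^{(i)}(\theta)-\lambda_n^{(i)}(\theta)\le\tau j^{-p}$ for all $i,j,\theta$.

For unequal links, the upper bounds hold with $d=\min_i d_i$. As an example, consider $\ell_2$-regularized empirical risk minimization with a loss $l(x_j^T\theta,y_j)$, where $0\le l''\le1$ and $\|x_j\|\le X$. The unregularized local Hessians have trace at most $X^2$, so Assumption 2 holds with $p=1$ and $\tau=X^2$. This covers least squares and logistic regression.

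We fix $R>0$ with $f(\theta^0)-f^*\le\mu R^2$. For instance, one can take $R=\|\nabla f(\theta^0)\|/\mu$.

### 2.1 Hessian approximation by eigendecomposition

In a *renewal of depth $k$* at a point $w$, agent $i$ computes its Hessian at $w$. It then spends $k$ rounds sending the first $q_i=\min\{kd_i,n-1\}$ EEPs and the next eigenvalue. As in SHED, the Master forms

$$\hat H=\frac1M\sum_{i=1}^M\Big[\sum_{j\le q_i}\big(\lambda_j^{(i)}-\lambda_{q_i+1}^{(i)}\big)v_j^{(i)}v_j^{(i)T}+\lambda_{q_i+1}^{(i)}I\Big].$$

Let $\sigma(k)$ be a known bound, uniform in $w$, on $\frac1M\sum_i(\lambda^{(i)}_{q_i+1}-\lambda_n^{(i)})$. Then

$$H(w)\preceq\hat H\preceq H(w)+\sigma(k)I. \tag{2}$$

We may always take $\sigma(k_0)=0$ for $k_0=\lceil n/\min_id_i\rceil$. Under Assumption 2 we use $\sigma(k)=\tau(dk)^{-p}=\mu ak^{-p}$.

The lower bounds concern the following class.

**Definition 1.** In each round of a *sharing protocol*, the Master submits at most $Q$ points and directions. Each agent returns:

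- the values, gradients, Hessian-vector products and Hessian eigenvalues of its cost at these;
- for every point submitted so far, the next $d$ eigenvectors of its Hessian there, in order of decreasing eigenvalue.

The basis of an eigenspace is fixed by a rule that depends only on that eigenspace. The Master's submissions and estimates are arbitrary deterministic functions of what it has received.

This class contains SHED with any deterministic renewal schedule, C2EDEN, deterministic gradient and quasi-Newton methods, and A-SHED. In the lower bounds, $Q$ is arbitrary and $n$ is large enough in terms of $Q$ and the other parameters.

### 2.2 The algorithm in a nutshell

A-SHED alternates renewals with preconditioned momentum steps on a suitable function $F$:

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-P^{-1}\nabla F(y_k),\qquad x_{-1}=x_0. \tag{3}$$

The matrix $P$ is built from $\hat H$. A step costs one round, in which each agent sends one vector.

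Far from the optimum, $F$ is an average of a proximal cost along a ray, and an outer loop accelerates the proximal steps. Near the optimum, $F$ is the cost itself and the depth of the renewals doubles each time.

## 3 Linear regression (least squares)

Quadratic costs show which rate to aim for. For $\xi>0$ and $\alpha=(1+\xi)^{-1/2}$, we will use

$$\frac1{1-\alpha}=\frac{1+\xi+\sqrt{1+\xi}}{\xi}\ge1+\xi^{-1/2}. \tag{4}$$

**Theorem 2.** *Consider quadratic local costs satisfying Assumptions 1 and 2, and let $t\ge1$.*

1. *A renewal of depth $t$ followed by $t$ steps of (3) multiplies the gap by at most $2e^{-E(t)}$.*
2. *For every sharing protocol there is such an instance on which the gap after $t$ rounds is at least $ce^{-CE(t)}$ times the initial gap.*

**Proof.** Take $P=\hat H$ and $\xi=at^{-p}$. By (2), $\alpha^2P\preceq H\preceq P$. With $\beta_k=\frac{1-\alpha}{1+\alpha}$, Nesterov's bound, reproved in Lemma 3, gives the factor $2(1-\alpha)^t$. Part 1 follows from (4). Part 2 is proved in Appendix A. ∎

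Upper bounds of this kind are classical for conjugate gradients (Winther, 1980). The difficulty is to keep the rate when the Hessian varies.

## 4 From least squares to strongly convex cost

### 4.1 Momentum steps inside a sublevel set

We first show that (3) needs curvature bounds only on a sublevel set. The potentials in the proof are Nesterov's. For a related confinement argument, see Li et al. (2023).

**Lemma 3.** *Let $F\ge0$ be convex and $C^2$, let $\Delta>0$, and suppose $F(x_0)\le\Delta$. Suppose that $P\succ0$ and $\nabla^2F\preceq P$ on $\mathcal S=\{F\le3\Delta\}$.*

1. *If all $\beta_k\in[0,1]$, then all $x_k$ and $y_k$ lie in $\mathcal S$.*
2. *Suppose $\min F=0$ and $\nabla^2F\succeq\alpha^2P$ on $\mathcal S$, with $0<\alpha\le1$. For $\beta_k=\frac{1-\alpha}{1+\alpha}$ we have $F(x_K)\le2(1-\alpha)^K\Delta$.*
3. *Define $A_0=0$ and $\gamma_k>0$ by $\gamma_k^2=A_k+\gamma_k=A_{k+1}$. Take $\beta_0=0$ and $\beta_k=(\gamma_{k-1}-1)/\gamma_k$. Then, for all $x$,*
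$$F(x_K)\le\ell(x)+\frac{2\|x-x_0\|_P^2}{K^2},\qquad \ell(x):=\sum_{k<K}\frac{\gamma_k}{A_K}\big[F(y_k)+\nabla F(y_k)^T(x-y_k)\big]\le F(x).$$

**Proof.** See Appendix A. ∎

**Corollary 4.** *Let $f(w)-f^*\le\mu R^2$ and $\mu\xi\ge\sigma(k)+8LR$. A renewal of depth $k$ at $w$ and $K$ further rounds give a point with gap at most $2(1+\xi^{-1/2})^{-K}\mu R^2$.*

**Proof.** Take $F=f-f^*$, $x_0=w$ and $\Delta=\mu R^2$. The set $\mathcal S$ lies within distance $(\sqrt2+\sqrt6)R\le4R$ of $w$. Hence $P=\hat H+4LRI$ satisfies $H(x)\preceq P\preceq H(x)+\mu\xi I\preceq(1+\xi)H(x)$ on $\mathcal S$. Apply Lemma 3.2 and (4). ∎

### 4.2 Averaging along a ray

Far from the optimum, the term $LR$ in Corollary 4 is too costly. Following Zhang et al. (2026, Lemma 4.6), we replace the cost by a weighted sum along a ray. Our nodes accumulate geometrically at the endpoint, which removes the logarithmic factors from their curvature bound.

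Fix an integer $m\ge1$ and let $J=1+\lceil\log_8m\rceil$. Define

$$\zeta_j=1-2^{-j}\ \ (1\le j\le J),\qquad \omega_j=7\cdot8^{-j}\ \ (j<J),\qquad\omega_J=8^{1-J}.$$

Then $\sum_j\omega_j=1$, $\omega_j\le8\omega_{j+1}$, $\omega_J\le1/m$ and $\bar\zeta:=\sum_j\omega_j\zeta_j\ge1/2$.

**Lemma 5.** *Let $\phi$ be 1-strongly convex with $m^3$-Lipschitz Hessian, $\min\phi=0$ and $\phi(0)\le1$. Put $H_0=\nabla^2\phi(0)$ and $F(x)=\sum_j\omega_j\phi(\zeta_jx)$. If $F(x)\le3$, then*

$$\|x\|\le8\qquad\text{and}\qquad\nabla^2F(x)\preceq6H_0+66m^2I.$$

**Proof.** By Jensen's inequality, $\phi(\bar\zeta x)\le3$. Strong convexity then gives $\|\bar\zeta x\|\le\sqrt6+\sqrt2\le4$, so $\|x\|\le8$.

Taylor's formula gives, for all $z$ and $v$,

$$|\phi(z+v)+\phi(z-v)-2\phi(z)-v^T\nabla^2\phi(z)v|\le m^3\|v\|^3/3. \tag{5}$$

Let $j<J$ and $s=1/(2^{j+1}-1)\le1/3$, so that $\zeta_j=(1-s)\zeta_{j+1}$. By convexity,

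$$\phi(\zeta_jx\pm v)\le(1-s)\phi(\zeta_{j+1}x)+s\,\phi(\pm v/s).$$

Take $\|v\|=1/m$, add the two inequalities, and use (5) at $\zeta_jx$ and at $0$. Since $\phi\ge0$,

$$v^T\nabla^2\phi(\zeta_jx)v\le\frac{v^TH_0v}{s}+2\phi(\zeta_{j+1}x)+2s+\frac13+\frac1{3s^2}.$$

Therefore

$$\nabla^2\phi(\zeta_jx)\preceq2^{j+1}H_0+m^2\big(2\phi(\zeta_{j+1}x)+4^{j+1}/3\big)I.$$

Multiply by $\omega_j\zeta_j^2\le\omega_j$ and sum over $j<J$. The result is at most $\frac{14}3H_0+m^2(16F(x)+10)I$. By Lipschitz continuity, the last node contributes at most $\omega_J(H_0+8m^3I)\preceq H_0+8m^2I$. ∎

### 4.3 Proximal steps with truncated Hessians

Fix a center $y$ and write $h_\nu(x)=f(x)+\frac\nu2\|x-y\|^2$. Accelerated proximal methods usually require a point where $\nabla h_\nu$ is small. Deducing this from a small gap requires high accuracy, which costs a logarithmic factor. We construct instead a quadratic minorant of $h_\nu$ with curvature exactly $\nu$, which needs only constant relative accuracy.

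**Lemma 6.** *Suppose $h_\nu(w)-\min h_\nu\le\nu r^2$, $\sigma(m)\le\nu m^2$ and $Lr\le\nu m^3$. A renewal of depth $m$ and $86m+1$ further rounds give points $w^+$ and $o$ such that*

$$h_\nu(w^+)-\min h_\nu\le\tfrac34\nu r^2,\qquad h_\nu(x)\ge h_\nu(w)-260\nu r^2+\tfrac\nu2\|x-o\|^2\quad\text{for all }x.$$

**Proof.** The function $\phi(x)=(h_\nu(w+rx)-\min h_\nu)/(\nu r^2)$ satisfies the hypotheses of Lemma 5. After a renewal at $w$, the Master holds $G=\hat H/\nu+(1+m^2)I$. By (2),

$$H_0+m^2I\preceq G\preceq H_0+2m^2I. \tag{6}$$

Run $K=86m$ steps as in Lemma 3.3 on the function $F$ of Lemma 5, with $x_0=0$, $\Delta=1$ and $P=66G$. In each step, an agent returns one weighted sum of $J$ local gradients. The value $\min h_\nu$ is never needed.

*Decrease.* The following distance estimate parallels Zhang et al. (2026, Lemma 4.5). The minimizer $x^*$ of $\phi$ satisfies $\|x^*\|\le\sqrt2$. For $v=x^*/(2m)$, Lipschitz continuity and (5) at $z=v$ give

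$$v^TH_0v\le\phi(0)+\phi(2v)+\tfrac43m^3\|v\|^3\le\tfrac52.$$

Hence $\|x^*\|_G^2\le14m^2$. Convexity gives $F(x^*)\le1-\bar\zeta\le1/2$. Therefore

$$\phi(\bar\zeta x_K)\le F(x_K)\le\frac12+\frac{2\cdot66\cdot14}{86^2}\le\frac34,$$

and we take $w^+=w+r\bar\zeta x_K$.

*First minorant.* Write $\ell(x)=\ell(0)+\bar\zeta g^Tx$, where the Master knows $g$. Minimizing the bound of Lemma 3.3 over $x$ gives

$$0\le\ell(0)-\frac{K^2\bar\zeta^2}{8\cdot66}\|g\|_{G^{-1}}^2.$$

Since $\ell(0)\le F(0)\le1$, we obtain $\ell(0)\ge0$ and $\|mg\|_{G^{-1}}\le1$.

The function $F$ is strongly convex with constant $\kappa=\sum_j\omega_j\zeta_j^2\le\bar\zeta$. Let $\bar y=\sum_{k<K}\gamma_ky_k/A_K$. By Lemmas 3.1 and 5, $\|\bar y\|\le8$. Strong convexity of $F$ at each $y_k$, and of $\phi$ on the segment $[0,x]$, gives

$$\bar\zeta g^Tx-\kappa\bar y^Tx+\frac\kappa2\|x\|^2\le F(x)\le1-\bar\zeta+\bar\zeta\phi(x)-\frac{\bar\zeta-\kappa}2\|x\|^2.$$

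With $v_1=g-\kappa\bar y/\bar\zeta$, this implies

$$\phi(x)\ge-1+v_1^Tx+\tfrac12\|x\|^2,\qquad\|v_1-g\|\le8. \tag{7}$$

*Second minorant.* The vector $g$ is small in the $G^{-1}$-norm, but its Euclidean norm may be large. We cancel it with one more gradient.

Let $g_0=\nabla\phi(0)=\nabla F(0)/\bar\zeta$. If $\|v\|_G=1$, then $\|v\|\le1/m$ and $0\le\phi(v)\le1+g_0^Tv+\frac12+\frac16$. Thus $\|g_0\|_{G^{-1}}\le2$. The point $s=-G^{-1}(g_0+mg)$ therefore satisfies $\|s\|_G\le3$ and $\|s\|\le3/m$. The Master queries

$$\nabla\phi(s)=-mg-(G-H_0)s+e,\qquad\|e\|\le m^3\|s\|^2/2\le\tfrac92m.$$

By (6), $\|(G-H_0)s\|\le6m$ and $\nabla\phi(s)^Ts\le3+\frac{27}2\le17$. With $v_2=\nabla\phi(s)-s$, strong convexity at $s$ gives

$$\phi(x)\ge-17+v_2^Tx+\tfrac12\|x\|^2,\qquad\|v_2+mg\|\le14m. \tag{8}$$

*Combination.* Average (7) and (8) with weights $\frac m{m+1}$ and $\frac1{m+1}$. The vector $g$ cancels, so $\bar v=(mv_1+v_2)/(m+1)$ has norm at most $22$. Hence

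$$\phi(x)\ge\tfrac12\|x+\bar v\|^2-17-242\ge\phi(0)-260+\tfrac12\|x+\bar v\|^2.$$

Take $o=w-r\bar v$. ∎

**Lemma 7.** *Let $y$, $r>0$, $\nu_0>0$ and $m$ be given, with $\sigma(m)\le\nu_0m^2$ and $2Lr\le\nu_0m^3$. The Master can find $\nu\ge\nu_0$ and points $u,o$ such that*

$$h_\nu(x)\ge h_\nu(u)-\tfrac14\nu r^2+\tfrac\nu2\|x-o\|^2\quad\text{for all }x, \tag{9}$$

*and either $\nu=\nu_0$ or $\|u-y\|\ge r$. This takes $O(\log2m)$ renewals and $O(m\log2m)$ rounds. If $\sigma(k)=\tau(dk)^{-p}$, it takes $O(m)$ rounds.*

**Proof.** Put $\nu_i=2^i\nu_0$ and $i_0=\lceil\log_2(4m^3)\rceil$. Make a renewal of depth $m$ at $y$. Let $\nu\ge\nu_{i_0}$ be the least value for which $u=y-(\hat H+\nu I)^{-1}\nabla f(y)$ satisfies $\|u-y\|\le r$. Then

$$\|\nabla h_\nu(u)\|\le\sigma(m)r+Lr^2/2\le\nu r/2.$$

Strong convexity gives (9) with $o=u-\nabla h_\nu(u)/\nu$. If $\nu>\nu_{i_0}$, then $\|u-y\|=r$ and we stop.

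Now suppose that (9) holds with $\nu=\nu_i$. We stop if $i=0$ or $\|u-y\|\ge r$. Otherwise, (9) at $x=u$ gives $\|u-o\|\le r/\sqrt2$, so $\|o-y\|^2\le3r^2$. Using $\|x-y\|^2\le2\|x-o\|^2+2\|o-y\|^2$, we get

$$h_{\nu/2}(x)=h_\nu(x)-\tfrac\nu4\|x-y\|^2\ge h_\nu(u)-\tfrac74\nu r^2\ge h_{\nu/2}(u)-\tfrac\nu2(2r)^2.$$

Starting from $u$, apply Lemma 6 to $h_{\nu_{i-1}}$ thirty times, with squared radii $4r^2(3/4)^j$ for $j=0,\dots,29$. We have $1040(3/4)^{29}<1/4$. So the input point $w$ and the output $o$ of the last application satisfy (9) at level $i-1$, and we repeat.

At level $i$, use the least depth $m_i\ge1$ with $\sigma(m_i)\le\nu_im_i^2$ and $2Lr\le\nu_im_i^3$. The total number of rounds is $O(m+\sum_{i<i_0}m_i)$, and $m_i\le m$. For $\sigma(k)=\tau(dk)^{-p}$ we have $m_i\le\lceil2^{-i/(p+3)}m\rceil$, so the sum is $O(m)$. ∎

## 5 Federated learning with convex cost

We now place Lemma 7 inside an accelerated loop. The damping factor $\gamma$ is that of Carmon et al. (2022).

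> **Algorithm 1: One stage of A-SHED**
>
> **Input:** $x$, $R$, integers $m,N\ge1$.
>
> Set $z=x$, $A=1/\mu$, $\nu_0=\mu N^2$ and $r=R/(7N^{3/2})$. While $A<16/\mu$:
>
> 1. Let $\eta>0$ solve $\nu_0\eta^2=A+\eta$, and set $y=(Ax+\eta z)/(A+\eta)$.
> 2. Obtain $(\nu,u,o)$ from Lemma 7, and set $\gamma=\nu_0/\nu$.
> 3. Set $x\leftarrow[(1-\gamma)Ax+\gamma(A+\eta)u]/(A+\gamma\eta)$.
> 4. Set $z\leftarrow z-\eta\nu_0(y-o)$ and $A\leftarrow A+\gamma\eta$.
>
> **Output:** $x$.

The next theorem gives the trade-off between the depth and the number of renewals, for an arbitrary spectrum.

**Theorem 8.** *Let Assumption 1 hold, and suppose that $f(x)-f^*\le\mu R^2$ and*

$$\sigma(m)\le\mu m^2N^2,\qquad LR\le\mu m^3N^{7/2}. \tag{10}$$

*Then Algorithm 1 returns a point with gap at most $\mu R^2/4$. It uses $O(N\log2m)$ renewals and $O(Nm\log2m)$ rounds. If $\sigma(k)=\tau(dk)^{-p}$, it uses $O(Nm)$ rounds.*

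**Proof.** Condition (10) implies the hypotheses of Lemma 7. Put $v=\nu(y-o)$ and $\delta=\frac12\|u-y\|^2-\frac14r^2$. Then (9) reads

$$f(\theta)\ge f(u)+v^T(\theta-y)+\frac{\|v\|^2}{2\nu}+\nu\delta\quad\text{for all }\theta.$$

Use this at $\theta=x$ with weight $\gamma A$, and at $\theta=\theta^*$ with weight $\gamma\eta$. We have $A(x-y)+\eta(\theta^*-y)=\eta(\theta^*-z)$ and $\gamma(A+\eta)/\nu=\gamma^2\eta^2$. The updated point is $z^+=z-\gamma\eta v$. Hence

$$\gamma Af(x)+\gamma\eta f^*\ge\gamma(A+\eta)f(u)+\tfrac12\|z^+-\theta^*\|^2-\tfrac12\|z-\theta^*\|^2+(A+\eta)\nu_0\delta.$$

Let $V=A(f(x)-f^*)+\frac12\|z-\theta^*\|^2$, which is initially at most $2R^2$. Convexity applied to step 3 gives

$$V^+\le V-(A+\eta)\nu_0\delta.$$

While the loop runs, $1/(\mu N)\le\eta\le5/\mu$. An iteration with $\nu=\nu_0$ increases $A$ by $\eta$, so there are at most $15N$ of them. Each increases $V$ by at most $21N^2r^2/4=21R^2/(196N)$. Their total contribution is below $2R^2$.

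Every other iteration has $\delta\ge r^2/4$ and decreases $V$ by at least $R^2/(196N)$. Since $V\ge0$, there are at most $784N$ of them.

So the loop ends after fewer than $800N$ iterations, with $V\le4R^2$ and $A\ge16/\mu$. The costs follow from Lemma 7. ∎

A-SHED repeats Algorithm 1, halving $R$ after each stage. It then switches to *local epochs*, each made of one renewal and a run of (3). The schedules are specified in the proof of our main theorem.

**Theorem 9.** *Let Assumption 1 hold, and let $\theta^0$ be arbitrary.*

1. *Under Assumption 2, A-SHED reaches gap $\mu R^2/4$ in $O(1+\Phi(a,b))$ rounds.*
2. *Let Assumption 2 hold with $a\ge1$, enlarging $\tau$ if necessary. There is*
$$T_0=O\big(a^{\frac1{p+2}}\log(2+b)+\Phi(a,b)\big)$$
*such that, for every $t\ge0$, the estimate $\theta$ held after $T_0+t$ rounds satisfies*
$$\frac\mu2\|\theta-\theta^*\|^2\le f(\theta)-f^*\le\mu R^2\big(1+\sqrt{t^p/a}\big)^{-ct}.$$
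*The last $t$ rounds contain $O(\log(2+t))$ renewals.*
3. *Without Assumption 2, there is*
$$T_1=O\big((k_0\log(2+b)+k_0^{1/7}b^{2/7})\log2k_0\big)$$
*such that, for every integer $s\ge0$, the estimate after $T_1+2k_0s$ rounds satisfies $\|\theta-\theta^*\|\le(\mu/L)\,2^{-(k_0+1)^s}$.*

**Proof.** 1) Condition (10) reads $m^{p+2}N^2\ge a$ and $m^3N^{7/2}\ge b$. Let $T$ be the largest of $1$ and the three terms of $\Phi$. Put

$$m=\max\{1,(a/T^2)^{1/p}\},\qquad N=T/m.$$

Since $T^{p+2}\ge a$, we have $N\ge1$. Also $m^{p+2}N^2=m^pT^2\ge a$. The second condition is $T^{7/2}m^{-1/2}\ge b$. It follows from $T\ge b^{2/7}$ if $m=1$, and from $T^{7p+2}\ge ab^{2p}$ otherwise. Rounding $m$ and $N$ up gives $mN\le4T$, and Theorem 8 applies.

2) Let $m_s=2^s\lceil a^{1/(p+2)}\rceil$. Run stages until the current value $R_0$ of the radius satisfies $8LR_0\le\sigma(m_0)$. Since $\sigma(m_0)\ge2^{-p}\mu$, this takes $O(\log(2+b))$ stages. The terms of $\Phi$ that contain $b$ decrease geometrically from stage to stage. So the cost is within the bound stated for $T_0$.

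Epoch $s$ starts with gap at most $\mu R_s^2$, where $8LR_s\le\sigma(m_s)$. It applies Corollary 4 with depth $m_s$, $\xi=2am_s^{-p}$ and $K=\lceil4p+4\rceil m_s$.

Since $m_s^{p+2}\ge a$, we have $E(m_s)\ge m_s\log(1+1/m_s)\ge\log2$. By concavity, $\log(1+x/\sqrt2)\ge\frac12\log(1+x)$ for $x\ge0$. The gap bound is therefore multiplied by at most

$$2e^{-(2p+2)E(m_s)}\le4^{-p}e^{-E(m_s)}.$$

We may thus take $R_{s+1}=2^{-p}e^{-E(m_s)/2}R_s$, which preserves the condition $8LR_{s+1}\le\sigma(m_{s+1})$.

Include epoch $0$ in $T_0$. After $t$ more rounds, the last completed epoch has $m_s\ge c't$ for a constant $c'\in(0,1)$. By concavity again, $E(m_s)\ge c'^{\,1+p/2}E(t)$. This proves the rate. Each epoch has one renewal and the epoch lengths double, which gives the count of renewals.

3) Run stages with $m=k_0$ and $N=\lceil(b/k_0^3)^{2/7}\rceil$, using the current value of $b$, until $b\le1/8$. Theorem 8 gives the bound on $T_1$. Put $e(x)=\frac{3L}{2\mu}\|x-\theta^*\|$, which is now at most $1/2$.

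Each epoch makes a renewal of depth $k_0$ at the current point $w$, followed by $k_0$ steps $x^+=x-H(w)^{-1}\nabla f(x)$. Write $\nabla f(x)$ as an integral of $H$ along $[\theta^*,x]$. This gives

$$\|x^+-\theta^*\|\le\frac L\mu\Big(\|w-\theta^*\|+\frac12\|x-\theta^*\|\Big)\|x-\theta^*\|.$$

By induction, $e(x^+)\le e(w)e(x)$. So an epoch raises $e$ to at least the power $k_0+1$. ∎

Parts 2 and 3 each imply a zero Lyapunov exponent, which is the strongest conclusion of the SHED theorem. Part 2 requires neither exact Hessians at the Master nor bounded intervals between renewals. Part 3 shows that no hypothesis beyond those of SHED is needed. Up to logarithms, its two phases match the bounds of Zhang et al. (2026) and C. Liu et al. (2023), and its local argument is Shamanskii's. The new rates are those of parts 1 and 2.

**Corollary 10.** *Let $f$ be convex with $L$-Lipschitz Hessian, let Assumption 2 hold, and suppose $\|\theta^0-\theta^*\|\le D$ for some minimizer $\theta^*$. Then gap $\epsilon$ is reached in*

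$$O\Big(1+\Phi\Big(\frac{\tau D^2}{d^p\epsilon},\frac{LD^3}{\epsilon}\Big)\Big)$$

*rounds. For $p=1$ and fixed $\tau,L,D,d$, this is $O(\epsilon^{-1/3})$ as $\epsilon\to0$.*

**Proof.** Let $f_\mu=f+\frac\mu2\|\cdot-\theta^0\|^2$, so that $f^*\le\min f_\mu\le f^*+\mu D^2/2$. Regularization does not affect Assumption 2. We maintain a point $x$ with $f_\mu(x)\le f^*+2\mu D^2$.

To start, make a renewal of depth one at $\theta^0$. Let $x$ minimize the quadratic model with Hessian $\hat H$ over the ball of radius $D$ around $\theta^0$. By (2) and Taylor's formula, $f(x)\le f^*+\sigma(1)D^2/2+LD^3/3$. So the invariant holds with $\mu=\sigma(1)+LD$.

One stage on $f_\mu$ with $R^2=2D^2$ gives $f_\mu(x)\le f^*+\mu D^2$. The invariant then holds for $\mu/2$. Stop when $2\mu D^2\le\epsilon$. The stage costs given by Theorem 9.1 grow geometrically, so their sum has the order of the last one. ∎

## 6 Optimality of the number of rounds

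Theorem 2 shows that the exponent in Theorem 9.2 is optimal up to a constant. We now show that each term of $\Phi$ is necessary.

**Theorem 11.** *Let $0<p\le1$. Let $T^*$ be the least number of rounds in which a sharing protocol reaches gap $\mu R^2/4$ on every instance that satisfies Assumptions 1 and 2 and has initial gap at most $\mu R^2$. For $Q$ large enough to implement A-SHED, and $n$ large enough,*

$$T^*=\Theta\Big(1+\min\big\{\sqrt{\tau/\mu},\ \Phi(a,b)\big\}\Big),$$

*where the upper bound $\sqrt{\tau/\mu}$ refers to instances with $H\preceq(\mu+\tau)I$. The lower bound holds already for such instances, and for every $Q$.*

**Proof.** The upper bounds are Theorem 9.1 and accelerated gradient descent (Lemma 3.2 with $P=(\mu+\tau)I$). The lower bound is proved in Appendix A. ∎

The condition $H\preceq(\mu+\tau)I$ holds for the models of Section 2. Taking $R=D/\sqrt2$ and $\mu=8\epsilon/D^2$ shows that Corollary 10 is also optimal for $p\le1$, whenever its bound is below $\sqrt{\tau D^2/\epsilon}$. In particular, the order $\epsilon^{-1/3}$ cannot be improved.

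The hard instance consists of $N$ chains of length $m$. Zhang et al. (2026) add such blocks together, so the trace of their Hessian grows with the number of active blocks. We combine them through a nested smooth maximum, in the spirit of Nemirovski and Yudin (1983). This keeps the trace $O(m)$ at every point, whatever $N$ is.

## 7 Conclusions

Sharing Hessian eigenvectors supports global acceleration and super-linear convergence at rates that do not depend on the dimension. For $p\le1$, which includes the usual generalized linear models, we determined the cost of a constant-factor reduction of the gap up to a constant. For every $p$, we determined the exponent of the super-linear phase up to a constant.

Some questions remain open. We do not know whether the factor $\log(2+b)$ in $T_0$ is necessary, and we do not claim that $\Phi$ is optimal for $p>1$. The lower bounds do not cover randomized protocols, local solves, or the compressed Hessian differences of FedNL. Finally, A-SHED changes the Master's update and needs bounds on $\mu$, $L$ and the spectrum. Its constants are large and we have not tested it empirically, so an adaptive version is a natural next step.

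## Appendix A

### Proof of Lemma 3

Write $\|\cdot\|_*=\|\cdot\|_{P^{-1}}$ and $g_k=\nabla F(y_k)$.

1) Let $F(y)\le2\Delta$ and $g=\nabla F(y)$. As long as the segment stays in $\mathcal S$,

$$F(y-sP^{-1}g)\le F(y)-(s-s^2/2)\|g\|_*^2.$$

For $s\in[0,1]$ the right side is below $3\Delta$, so by continuity the segment never leaves $\mathcal S$. Hence

$$0\le F(y-P^{-1}g)\le F(y)-\tfrac12\|g\|_*^2. \tag{11}$$

We show by induction that $F(x_k)+\frac12\|x_k-x_{k-1}\|_P^2\le\Delta$. Assume this for $k$ and put $e=y_k-x_k$. By (11), $\|\nabla F(x_k)\|_*^2\le2F(x_k)$. The same continuity argument gives, for $s\in[0,1]$,

$$F(x_k+se)\le F(x_k)+\sqrt{2F(x_k)}\,\|e\|_P+\tfrac12\|e\|_P^2\le2F(x_k)+\|e\|_P^2\le2\Delta.$$

So (11) applies at $y_k$. Together with convexity, it yields

$$F(x_{k+1})\le F(x_k)+g_k^Te-\tfrac12\|g_k\|_*^2=F(x_k)+\tfrac12\|e\|_P^2-\tfrac12\|x_{k+1}-x_k\|_P^2.$$

This completes the induction.

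2) Let $x^*$ minimize $F$. Put $z_k=y_k+(y_k-x_k)/\alpha$ and $W_k=\frac{\alpha^2}2\|z_k-x^*\|_P^2$. Then $z_0=x_0$ and $z_{k+1}=(1-\alpha)z_k+\alpha y_k-P^{-1}g_k/\alpha$. Expanding, and using convexity of the squared norm,

$$W_{k+1}\le(1-\alpha)W_k+\alpha\Big[\frac{\alpha^2}2\|y_k-x^*\|_P^2+g_k^T(x^*-y_k)\Big]+(1-\alpha)g_k^T(x_k-y_k)+\frac12\|g_k\|_*^2.$$

The bracket is at most $-F(y_k)$, by strong convexity on the convex set $\mathcal S$. Convexity and (11) then give

$$F(x_{k+1})+W_{k+1}\le(1-\alpha)(F(x_k)+W_k).$$

The claim follows because $W_0\le F(x_0)\le\Delta$.

3) Let

$$\Psi_k(x)=\tfrac12\|x-x_0\|_P^2+\sum_{j<k}\gamma_j\big[F(y_j)+g_j^T(x-y_j)\big].$$

Its minimizer is $z_k=x_0-P^{-1}\sum_{j<k}\gamma_jg_j$. By induction, $y_k=x_k+(z_k-x_k)/\gamma_k$ and $z_{k+1}-x_{k+1}=(\gamma_k-1)(x_{k+1}-x_k)$. In particular, $A_{k+1}y_k=A_kx_k+\gamma_kz_k$.

Suppose $\min\Psi_k\ge A_kF(x_k)$, which holds for $k=0$. Then convexity and (11) give

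$$\begin{aligned}\min\Psi_{k+1}&=\min\Psi_k+\gamma_k\big[F(y_k)+g_k^T(z_k-y_k)\big]-\tfrac12\gamma_k^2\|g_k\|_*^2\\&\ge A_{k+1}\big[F(y_k)-\tfrac12\|g_k\|_*^2\big]\ge A_{k+1}F(x_{k+1}).\end{aligned}$$

Finally, $\gamma_0=1$ and $\gamma_k\ge\gamma_{k-1}+\frac12$, so $A_K\ge K^2/4$. ∎

### A resisting oracle for sharing protocols

Both lower bounds use the rotation argument of Nemirovski and Yudin (1983). We add a fixed quadratic term that occupies the leading eigenvectors. Let $\theta^0=0$. Let $V_t\subseteq\mathbb R^T$ be the span of the first $t$ coordinates, with $V_t=\mathbb R^T$ for $t\ge T$.

**Lemma 12.** *Let $S:\mathbb R^T\to\mathbb R$ be convex and $C^2$ with $\nabla^2S\prec\Lambda I$, and let $k\ge0$ be an integer. Suppose that for $1\le t\le T$ and $x\in V_{t-1}$,*

$$\nabla S(x)\in V_t,\qquad\operatorname{range}\nabla^2S(x)\subseteq V_{t+k}.$$

*For every sharing protocol and large enough $n$, there is an $n\times T$ matrix $U$ with orthonormal columns, orthogonal to the first $dk$ coordinate vectors, with the following property. If every agent holds*

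$$f(\theta)=S(U^T\theta)+\frac\Lambda2\sum_{j\le dk}\theta_j^2+\frac\mu2\|\theta\|^2, \tag{12}$$

*then the estimate $\theta$ after $t<T$ rounds satisfies $U^T\theta\in V_t$.*

**Proof.** Choose column $u_t$ after the submissions of round $t$. Take it orthogonal to the first $dk$ coordinate vectors, to the earlier columns, and to all points, directions and estimates produced so far. This is possible if $n\ge dk+(Q+2)T$. It remains to check that the answers in round $t$ depend only on $u_1,\dots,u_t$.

A point or direction submitted in round $t$ is mapped by $U^T$ to a known vector of $V_{t-1}$. This settles values, gradients and eigenvalues. Differentiating the relation $\nabla S(x)\in V_t$ along $V_{t-1}$ settles Hessian-vector products.

The leading eigenspace of every Hessian of $f$ is, for $k\ge1$, the span of the first $dk$ coordinates. So for a point submitted in round $t$, any other eigenvector arrives in round $t+k$ or later. By then the whole Hessian at that point is determined by the columns already chosen. ∎

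For the cost (12), let $\bar S(x)=S(x)+\frac\mu2\|x\|^2$. Then $f^*=\min\bar S$ and $f(\theta)\ge\bar S(U^T\theta)$.

### Proof of Theorem 2, part 2

We use a finite version of Nesterov's chain. Put

$$C_p=\sqrt{5\cdot4^p},\qquad s=C_p\sqrt{t^p/a}+1/t,\qquad\varrho=(1+s)^{-2},\qquad\delta=\frac{\mu\varrho}{(1-\varrho)^2}\le\frac\mu{s^2}.$$

Apply Lemma 12 with $T=k=2t$, $\Lambda=5\delta$ and

$$S(x)=\frac\delta2\Big[\sum_{i<2t}(x_i-x_{i+1})^2+(1-\varrho)x_{2t}^2\Big]-x_1.$$

The matrix $\nabla^2f-\mu I$ has rank at most $4dt$ and norm $5\delta\le\tau(4dt)^{-p}$. So Assumption 2 holds.

Substitution shows that $\bar S$ is minimized at $x_i^*=(1-\varrho)\varrho^{i-1}/\mu$. The initial gap is $x_1^*/2$. After $t$ rounds the gap is at least $\frac\mu2\sum_{i>t}(x_i^*)^2$. Since $\varrho^{2t}\le(1+1/t)^{-4t}\le1/2$, the ratio of the two is at least

$$\frac{\varrho^{2t}(1-\varrho^{2t})}{1+\varrho}\ge\frac{\varrho^{2t}}4\ge\frac{e^{-4}}4\,e^{-4C_pE(t)}.\qquad∎$$

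### Proof of the lower bound in Theorem 11

*Construction.* Fix a smooth nondecreasing function $\pi$ with $\pi(u)=e^u$ for $u\le-1$ and $\pi(u)=1$ for $u\ge0$. Let $c_0=\int_{-\infty}^0\pi<2$ and $\chi(u)=\int_{-\infty}^{u-c_0}\pi$. Then $\chi$ is convex, and

$$\chi(u)\ge\max\{u,0\},\qquad\chi(u)=u\ \text{ for }u\ge2,\qquad0<\chi'\le1,\qquad|\chi''|+|\chi'''|\le C\chi'.$$

For $x\in\mathbb R^m$, let $Bx=(x_i-x_{i+1})_{i<m}$ and

$$g(x)=\sqrt{1+\|Bx\|^2}-1-x_1/\sqrt m.$$

Since $x_1\le x_i+\sqrt m\|Bx\|$ for every $i$,

$$g(x)\ge-1-\min_ix_i/\sqrt m. \tag{13}$$

Split $x\in\mathbb R^{Nm}$ into blocks $x^1,\dots,x^N$ of length $m$, and put $g_j(x)=g(x^j)-4j$. Define

$$S_N=g_N,\qquad S_j=S_{j+1}+\chi(g_j-S_{j+1}),\qquad S=S_1.$$

Then $S\ge\max_jg_j$. Downward induction also shows that

$$g(x^i)=-Y\ \text{ for all }i\ge j\quad\Longrightarrow\quad S_j(x)=-Y-4j. \tag{14}$$

*Derivatives.* Since $\|B\|\le2$, the first three derivatives of $g$ along unit directions are bounded by an absolute constant. Also $\operatorname{tr}\nabla^2g\le4m$. Write $u=g_j-S_{j+1}$ and evaluate the derivatives of $\chi$ at $u$. Then

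$$\nabla S_j=(1-\chi')\nabla S_{j+1}+\chi'\nabla g_j,$$

$$\nabla^2S_j=(1-\chi')\nabla^2S_{j+1}+\chi'\Big[\nabla^2g_j+\frac{\chi''}{\chi'}\nabla u\nabla u^T\Big].$$

With $\partial$ the derivative along a fixed unit direction,

$$\partial^3S_j=(1-\chi')\partial^3S_{j+1}+\chi'\Big[\partial^3g_j+3\frac{\chi''}{\chi'}\,\partial u\,\partial^2u+\frac{\chi'''}{\chi'}(\partial u)^3\Big].$$

Each right side is a convex combination. The first identity bounds all gradients by an absolute constant. This bounds the bracket in the second, and hence all Hessians. These in turn bound the bracket in the third. So there is an absolute constant $C_0\ge4$, independent of $N$ and $m$, such that

$$0\preceq\nabla^2S\preceq C_0I,\qquad\operatorname{tr}\nabla^2S\le C_0m,\qquad\nabla^2S\text{ is }C_0\text{-Lipschitz}.$$

*Chain property.* Let $x\in V_{t-1}$, where coordinate $t$ belongs to block $j$. By (13), $g_j(x)\ge-1-4j$. If $j<N$, then (14) gives $S_{j+1}(x)=-4j-4$, so $g_j(x)-S_{j+1}(x)\ge3$.

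In all cases, $S_j=g_j$ near $x$, and $S$ depends there only on the first $j$ blocks. Hence the range of $\nabla^2S(x)$ lies in $V_{jm}\subseteq V_{t+m-1}$. Since $B^TB$ is tridiagonal, $\nabla S(x)\in V_t$. Lemma 12 therefore applies with $T=Nm$, $k=m-1$ and $\Lambda=2C_0$.

*The gap.* Take $\mu=1/(16N^2m^2)$. Some coordinate of $x$ is at most $\|x\|/\sqrt{Nm}$. By (13),

$$\bar S(x)\ge-1-4N-\frac{\|x\|}{m\sqrt N}+\frac\mu2\|x\|^2\ge-1-12N.$$

Since $\bar S(0)=-4$, the initial gap is at most $16N=\mu R^2$, where $R=16mN^{3/2}$.

At the point whose coordinates all equal $16N\sqrt m$, (14) gives $\bar S=-4-8N$. After fewer than $Nm$ rounds, the last coordinate of $U^T\theta$ is zero, so (13) gives $f(\theta)\ge-1-4N$. The gap then exceeds $4N=\mu R^2/4$. At least $Nm$ rounds are therefore needed.

*The parameters.* Put $q=1+d(m-1)$, so that $m\le q\le dm$. The matrix $\nabla^2f-\mu I$ is positive semidefinite, with norm at most $2C_0$ and trace at most $3C_0q$. Since $p\le1$, its $j$-th eigenvalue is at most

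$$3C_0\min\{1,q/j\}\le3C_0(q/j)^p.$$

So the instance has $\tau/\mu=48C_0q^pm^2N^2$ and $LR/\mu=256C_0m^3N^{7/2}$, and it satisfies $H\preceq(\mu+\tau)I$. Rescaling $f$ and $\theta$ gives any prescribed $\mu$ and $R$ without changing these two ratios.

When $N=1$, we may instead use $g(x)=\frac12\|Bx\|^2-x_1/\sqrt m$. This function dominates the previous one and agrees with it on constant vectors. The bounds on the Hessian, the chain property and the gap estimates all persist, and the Hessian is now constant.

Put $C_1=256C_0$, $a'=a/C_1$ and $b'=b/C_1$. We have shown that $T^*\ge Nm$ whenever

$$q^pm^2N^2\le\frac{\tau}{C_1\mu}\qquad\text{and}\qquad\big(N=1\ \text{ or }\ m^3N^{7/2}\le b'\big).$$

The first condition follows from $m^{p+2}N^2\le a'$. We make three choices. Rounding $m,N\ge1$ down loses at most a factor of four. A choice with a value below one is covered by the trivial bound $T^*\ge1$.

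- Take $N=1$ and $m=a'^{1/(p+2)}$. This gives the first term of $\Phi$.
- Take $m=1$ and $N=\min\{\sqrt{\tau/(C_1\mu)},\,b'^{2/7}\}$. This gives the third term, capped at the order $\sqrt{\tau/\mu}$.
- Suppose $a'^{3/(p+2)}\le b'\le a'^{7/4}$. The equations $m^{p+2}N^2=a'$ and $m^3N^{7/2}=b'$ then have a solution with $m,N\ge1$ and $mN=(a'b'^{2p})^{1/(7p+2)}$. This gives the second term.

If $b'<a'^{3/(p+2)}$, the second term of $\Phi(a',b')$ is at most the first. If $b'>a'^{7/4}$, it is at most the third. In all cases, $T^*\ge c\,(1+\min\{\sqrt{\tau/\mu},\Phi(a,b)\})$. ∎
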